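\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,bbm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\tD}{\tilde{\mathcal{D}}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Learning a Single Neuron with Arbitrary Bias:\\ Tight Rates for Gradient Descent}
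\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent on the squared loss $F$ of a ReLU neuron with a bias term, when the labels come from a target neuron $\bv$. Vardi, Yehudai and Shamir proved linear convergence for bounded inputs with bounded marginal densities. They need a very small step size and, under random initialization, a target bias that is not too negative. We show that it suffices for the inputs to have finite variance and no mass on hyperplanes. The step size of ordinary least squares can be used, and a small initialization with positive bias learns every nontrivial target. Under their assumptions our iteration bound is at most the square root of theirs, and it is tight. For spherically symmetric log-concave inputs we determine the rate for every bias: from a small initialization, the time needed to halve the distance to $\bv$ is $\Theta(\norm{\bv}^2/F(\zero))$, with universal constants. For Gaussian inputs and a target that is active with probability $p$, the same rate holds on the empirical loss with $(d/p)\,\mathrm{polylog}(1/p)$ samples, which is optimal up to the logarithmic factor.
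\end{abstract}

\section{Introduction}

A single ReLU neuron is the smallest neural network with a non-convex loss, and one would like to know exactly when, and how fast, gradient descent trains it. We consider the realizable setting with a bias term. The input is $\bx=(\tilde\bx,1)$, where $\tilde\bx$ is drawn from a distribution $\tD$ on $\reals^d$. The label is $y=\sigma(\bv^\top\bx)$, where $\sigma(z)=\max\{0,z\}$ and $\bv=(\tilde\bv,b_\bv)$ is unknown. The objective is
\begin{equation}\label{eq:F}
F(\bw)=\tfrac12\,\E\left[\left(\sigma(\bw^\top\bx)-y\right)^2\right].
\end{equation}

The main theorem of Vardi, Yehudai and Shamir \cite[Theorem~5.2]{VYS} assumes that $\norm{\bv}=1$, that $\norm{\bx}\le B$, and that the one-dimensional marginals of $\tD$ have density at most $M$. It shows that if $F(\bw_0)\le F(\zero)-\delta$, then gradient descent reaches relative accuracy $\epsilon$ in
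\begin{equation}\label{eq:old}
O\left((\norm{\bw_0}+2)^6B^{20}M^4\delta^{-6}\log(1/\epsilon)\right)
\end{equation}
iterations. Their Corollary~5.5 verifies the initial condition for a random $\bw_0$, provided that $\tD$ is spread over discs of radius $\alpha$ and $-b_\bv/\norm{\tilde\bv}\le\frac14\sin(\frac\pi8)\,\alpha\approx0.096\alpha$. For isotropic inputs the resulting bound is at least of order $d^{22}$. The later analysis of Awasthi, Tang and Vijayaraghavan \cite{ATV} also restricts the bias, and its iteration bound is also polynomial in $d$.

We remove the restriction on the bias and obtain tight rates. Our results are the following.
\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:neg} we prove lower bounds on the number of iterations, which serve as benchmarks for the rest of the paper.

\item In Section~\ref{sec:gen} we show that $F(\bw_0)<F(\zero)$ implies linear convergence for every distribution with finite variance and no mass on hyperplanes. In the setting of \cite{VYS}, the bound (\ref{eq:old}) becomes $O(B^{10}M^2\delta^{-3}\log(1/\epsilon))$, and this rate is tight in $B$, $M$ and $\delta$ simultaneously. For log-concave inputs, $\delta$ enters only through an additive term proportional to $1/\delta$. Random initialization succeeds in the whole range $-b_\bv/\norm{\tilde\bv}<\alpha$.

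\item Section~\ref{sec:sym} contains our main result. For isotropic, spherically symmetric, log-concave inputs and \emph{every} nontrivial target, gradient descent from a small initialization needs $O\big(\frac{\norm{\bv}^2}{F(\zero)}\log\frac1\epsilon\big)$ iterations. This rate matches the lower bound up to a universal constant. Moreover $F(\bw_t)=O(\norm{\bv}^2/t)$, uniformly in the dimension and the bias.

\item For Gaussian inputs the same conclusions hold for gradient descent on the empirical loss with $O(\frac dp\log^9\frac ep)$ samples, where $p=\Pr[y>0]$. Identifying $\bv$ requires $\Omega(d/p)$ samples.
\end{itemize}

\section*{Related work}

Without a bias term, convergence of gradient methods was proved by Soltanolkotabi \cite{Sol} for Gaussian inputs, with an optimal number of samples. More general distributions were treated by Yehudai and Shamir \cite{YS} and by Frei, Cao and Gu \cite{FCG}. Young \cite{You} recently analyzed SGD under product distributions, for smooth activations and no bias.

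The closest works to ours are \cite{VYS} and \cite{ATV}. Besides the results quoted above, \cite[Theorem~6.2]{VYS} treats spherically symmetric inputs when $b_\bv\ge0$ and $\norm{\bw_0-\bv}<\norm{\tilde\bv}$. The work \cite{ATV} allows adversarial labels, which we do not, and replaces bounded support by moment conditions. It assumes that $|b_\bv|/\norm{\tilde\bv}$ is bounded by a constant, and it uses a step size of order $1/d$ for $\mathrm{poly}(d,1/\epsilon)$ iterations. Kim and Lee \cite{KL} analyze gradient descent for max-affine regression, a model that contains the ReLU. Their guarantee needs an initialization near the target, and for Gaussian inputs and small $p$ their sample bound scales as $d/p^{12}$.

Other algorithms can handle an arbitrary bias. Without noise one can simply solve the linear system given by the positive labels. The GLMtron \cite{KKKS} attains loss $O(\norm{\bv}^2/t)$ by descending a convex surrogate; see also \cite{WZDD}. Guo and Vijayaraghavan \cite{GV} and Zarifis et al.\ \cite{ZWDD} give agnostic learners for Gaussian inputs, based on special initializations and modified updates. Our subject is the unmodified gradient method on (\ref{eq:F}).

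Several ingredients of our proofs are borrowed. The monotonicity of $\norm{\bw_t-\bv}$ appears in \cite{YS,FCG}. Keeping the loss below $F(\zero)$, deducing that the two neurons overlap, and then applying anti-concentration is the strategy of \cite{VYS}. Using the first gradient step as an initializer goes back to \cite{Sol}. The one-sided descent inequality is standard for differences of convex functions, and our bound on the length of the trajectory is in the style of {\L}ojasiewicz. The main new tools are a dichotomy for log-concave measures (Lemma~\ref{lem:lc}(c)) and an invariant cone (Appendix~\ref{app:cone}).

\section{Preliminaries}

\paragraph{Notations.}
We write $\bu=(\tilde\bu,b_\bu)$ for $\bu\in\reals^{d+1}$. The active region of $\bw$ is the event $A_\bw=\{\bw^\top\bx>0\}$. We always assume that $\E\norm{\tilde\bx}^2<\infty$ and that the target is nontrivial, that is, $F(\zero)>0$. Let
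\[
p=\Pr[A_\bv],\qquad L=\lambda_{\max}\big(\E[\bx\bx^\top]\big),\qquad \mu=\frac{F(\zero)}{\norm{\bv}^2},\qquad N(\bw)=\E[\one_{A_\bw}y].
\]
Note that $L\ge1$, that $\mu\le L/2$, and that $N(\bw)$ depends only on the direction of $\bw$. We let $H=\E[\one_{A_\bv}\bx\bx^\top]$ and $\lambda=\lambda_{\min}(H)$. When $\tD$ has a density, $H$ is the Hessian of $F$ at $\bv$. The letters $c,C$ denote positive universal constants that may change from line to line. For $B,M\ge1$, we call $\tD$ \emph{$(B,M)$-bounded} if $\norm{\bx}\le B$ almost surely and $\tilde\bu^\top\tilde\bx$ has density at most $M$ for every unit vector $\tilde\bu$. Together with $\norm{\bv}=1$, this is Assumption~5.1 of \cite{VYS}.

\paragraph{Gradient methods.}
Gradient descent with step size $\eta>0$ is the iteration $\bw_{t+1}=\bw_t-\eta\nabla F(\bw_t)$, where
\[
\nabla F(\bw)=\E[R_\bw\,\bx],\qquad R_\bw=\one_{A_\bw}\cdot(\bw^\top\bx-y).
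\]
Thus we use the convention $\sigma'(0)=0$. We consider $\eta\le1/L$, the usual range for linear least squares. Given i.i.d.\ samples, $\hat F$ and $\nabla\hat F$ are defined by replacing $\E$ with the empirical mean $\hat\E$.

\section{Negative results}\label{sec:neg}

Gradient descent cannot travel far in few steps if it has little loss to spend. This gives a lower bound for every distribution and every target.

\begin{theorem}\label{thm:lb}
Let $\eta\le1/L$, and suppose that $\norm{\bw_t-\bv}\le\frac12\norm{\bw_0-\bv}$. Then $8\eta tF(\bw_0)\ge\norm{\bw_0-\bv}^2$. In particular, if $\norm{\bw_0}^2\le F(\zero)/(2L)$, then $t\ge1/(40\eta\mu)$.
\end{theorem}

Applied to a distribution with two clusters, it gives a worst-case bound in the setting of \cite{VYS}.

\begin{theorem}\label{thm:lb2}
Let $B\ge2$, $M\ge1$ and $0<\delta\le B^2/16$. There are a $(B,M)$-bounded distribution on $\reals$, a unit vector $\bv$, and a point $\bw_0$ with $F(\bw_0)\le F(\zero)-\delta$, such that for every $\eta\le1/L$ gradient descent needs at least $2^{-15}B^{10}M^2\delta^{-3}$ iterations to halve its distance to $\bv$.
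\end{theorem}

Both theorems are proved in Appendix~\ref{app:neg}.

\section{Convergence from any loss below the trivial one}\label{sec:gen}

The proofs for this section are in Appendix~\ref{app:gen}.

\subsection{Convergence when $F(\bw_0)<F(\zero)$}

\begin{assumption}\label{ass:gen}
$\E\norm{\tilde\bx}^2<\infty$, and every affine hyperplane of $\reals^d$ has probability zero under $\tD$.
\end{assumption}

The second condition cannot simply be dropped. If $\tilde x$ is uniform on $\{-1,1\}$ and $\bv=(0,1)$, then $\bw=(1,0)$ is a critical point with $F(\bw)=F(\zero)/2$.

\begin{theorem}\label{thm:gen}
Under Assumption~\ref{ass:gen}, for every $\delta\in(0,F(\zero)]$ there is $\gamma>0$, depending only on $\tD$, $\bv$ and $\delta$, with the following property. If $F(\bw_0)\le F(\zero)-\delta$ and $\eta\le1/L$, then for all $t$,
\[
\norm{\bw_t-\bv}^2\le(1-\eta\gamma)^t\norm{\bw_0-\bv}^2 .
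\]
If $\tD$ is $(B,M)$-bounded and $\norm{\bv}=1$, one may take $\gamma=\delta^3/(64B^8M^2)$ and $\eta=1/B^2$.
\end{theorem}

The last statement matches Theorem~\ref{thm:lb2} up to a numerical constant. The step size in \cite{VYS} is small for two reasons: $\nabla F$ is not Lipschitz near $\zero$, and the gradient norm is compared with $\norm{\bw-\bv}$. The first obstacle disappears because the labels are nonnegative, so the non-smooth part of $F$ is concave and can only help a descent step. For the second, we compare the squared gradient norm directly with $\inner{\nabla F(\bw),\bw-\bv}$.

For log-concave inputs, which need not be symmetric, a small $\delta$ causes only a delay. After it, the rate is governed by the Hessian at the optimum.

\begin{theorem}\label{thm:lc}
Suppose that $\tD$ has a log-concave density, that $F(\bw_0)\le F(\zero)-\delta$ for some $\delta>0$, and that $\eta\le1/L$. Let $t_0=\lceil C\norm{\bw_0-\bv}^2/(\eta\delta)\rceil$. Then for all $t\ge t_0$,
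\[
\norm{\bw_t-\bv}^2\le(1-c\eta\lambda)^{t-t_0}\norm{\bw_0-\bv}^2 .
\]
\end{theorem}

\subsection{Small and random initialization}

A small initialization enters the region $\{F<F(\zero)\}$ in one step, as long as its active region overlaps that of the target.

\begin{theorem}\label{thm:init}
Let $\eta\le1/L$ and $N_0>0$. If $N(\bw_0)\ge N_0$ and $\norm{\bw_0}\le\eta N_0/4$, then $F(\bw_1)\le F(\zero)-\eta N_0^2/4$.
\end{theorem}

Unlike the gap in \cite[Theorem~5.4]{VYS}, this gap does not shrink with $\norm{\bw_0}$. The scale of the initialization therefore needs no tuning beyond being small enough.

\begin{corollary}\label{cor:init}
Let Assumption~\ref{ass:gen} hold, and let $\eta\le1/L$ and $0<\rho\le\eta N_0/4$. In each of the following cases gradient descent converges linearly to $\bv$, as in Theorem~\ref{thm:gen} started at $\bw_1$ with $\delta=\eta N_0^2/4$.
\begin{enumerate}[leftmargin=*]
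\item The target is arbitrary, $\bw_0=(\zero,\rho)$, and $N_0=\E[y]$.
\item We have $d\ge2$ and $\tilde\bv\ne\zero$, and the marginal of $\tD$ on every two-dimensional subspace containing $\tilde\bv$ has density at least $\beta>0$ on the centered disc of radius $\alpha$. The number $h=1-\sigma(-b_\bv)/(\alpha\norm{\tilde\bv})$ is positive, $b_{\bw_0}=0$, $\tilde\bw_0$ is uniform on the sphere of radius $\rho$, and
\[
N_0=\tfrac1{16}\beta\alpha^2h^{3/2}\left(\tfrac14\alpha h\norm{\tilde\bv}+\sigma(b_\bv)\right).
\]
In this case the conclusion holds with probability at least $1-e^{-dh/32}$.
\end{enumerate}
\end{corollary}

\begin{remark}[The threshold for zero initial bias]
Let $\tD$ be uniform on a centered ball of radius $r$, and let $\bv=(\be_1,-(1-h)r)$ with $0<h\le1$. The results of \cite{VYS} give success for $h\ge0.91$, and failure of gradient flow with probability about $1/2$ for $h=1/(2d^2)$. The transition is at $h=\Theta(1/d)$. Indeed, Corollary~\ref{cor:init} with $\alpha=(1-h/2)r$ gives success with probability at least $1-e^{-dh/64}$.

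Conversely, let $\theta$ be the angle between $\tilde\bw_0$ and $\be_1$. If $\cos\theta\le-\sqrt{2h}$, then $A_{\bw_0}$ misses $A_\bv$. The argument of \cite[Theorem~3.2]{VYS} then applies: by symmetry and induction, $\tilde\bw_t$ is a positive multiple of $\tilde\bw_0$ and $b_{\bw_t}\le0$. Hence $A_{\bw_t}\subseteq A_{\bw_0}$ and $F(\bw_t)\ge F(\zero)$ for all $t$. If $d\to\infty$ and $dh$ stays bounded, the probability of this event is bounded away from zero.
\end{remark}

\section{Optimal convergence for symmetric log-concave distributions}\label{sec:sym}

For a rarely active target, the previous section does not reach the lower bound. For example, take isotropic log-concave inputs, $\eta=1$ and $\bw_0=(\zero,\rho)$. Then $\delta=\E[y]^2/4$ is of order $pF(\zero)$, so the delay in Theorem~\ref{thm:lc} is of order $1/(p\mu)$, whereas Theorem~\ref{thm:lb} gives $1/\mu$. We now close this gap under the following assumption. It covers the standard Gaussian and the suitably scaled uniform distribution on a ball.

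\begin{assumption}\label{ass:sym}
$d\ge2$, and $\tD$ has a spherically symmetric log-concave density with $\E[\tilde\bx\tilde\bx^\top]=I$. In particular, $L=1$.
\end{assumption}

\subsection{The population loss}

\begin{theorem}\label{thm:main}
There are universal constants $c_0,c,C>0$ such that the following holds under Assumption~\ref{ass:sym} for every nontrivial target $\bv$. Suppose that $N(\bw_0)\ge\frac13\E[y]$ and $\norm{\bw_0}\le c_0\mu\norm{\bv}$. Then gradient descent with $\eta=1/2$ satisfies, for all $t\ge1$,
\[
\norm{\bw_t-\bv}^2\le(1-c\mu)^t\norm{\bw_0-\bv}^2\qquad\text{and}\qquad F(\bw_t)\le\frac{C\norm{\bv}^2}{t}.
\]
The same holds for every inexact iteration $\bw_{t+1}=\bw_t-\frac12(\nabla F(\bw_t)+\bz_t)$ in which $\norm{\bz_t}\le c_0\mu\norm{\bw_t-\bv}$ whenever $F(\bw_t)\le2F(\zero)$.
\end{theorem}

By Theorem~\ref{thm:lb}, the rate $c\mu$ is optimal up to the constant, for each distribution, target and initialization covered by the theorem. The condition on $N(\bw_0)$ always holds for $\bw_0=(\zero,\rho)$ with $\rho>0$. It also holds for the usual random initialization.

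\begin{proposition}\label{prop:rand}
Let Assumption~\ref{ass:sym} hold, and choose coordinates so that $\tilde\bv$ is a nonnegative multiple of $\be_1$. Let $\xi=\min\{1,\E[x_2^2\mid A_\bv]/\E[x_1^2\mid A_\bv]\}$. If $b_{\bw_0}=0$ and $\tilde\bw_0$ has a uniformly random direction, then $N(\bw_0)\ge\frac13\E[y]$ with probability at least $1-2e^{-c\xi d}$. We always have $\xi\ge cp^3$, and for Gaussian inputs $\xi\ge c/\log(e/p)$.
\end{proposition}

The proofs are in Appendix~\ref{app:sym}, and we describe the main idea here. The optimal rate follows if $A_{\bw_t}$ always covers a constant fraction of $A_\bv$. The loss certifies this only once it has dropped by a constant fraction of $F(\zero)$, and we need a different argument for the long period before that. We split each step into a pull $\E[\one_{A_\bw}y\bx]$ from the labels and a shrinkage $-\E[\sigma(\bw^\top\bx)\bx]$ that does not involve the target. We then construct a narrow cone of neurons, each of which covers at least half of $A_\bv$. The pull points strictly into this cone. The shrinkage preserves the direction of $\tilde\bw$ but lowers the bias, so it can point outward. We choose the aperture so that a neuron on the relevant face of the cone has expected output $O(\norm{\tilde\bw}\,\E[y]/\norm{\tilde\bv})$. The pull then dominates until $\norm{\tilde\bw}$ is comparable to $\norm{\tilde\bv}$, and by that time the loss has dropped enough.

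\subsection{The empirical loss}

\begin{theorem}\label{thm:sample}
Let $\tD=\mathcal N(\zero,I)$ with $d\ge2$, let $\ell=\log(e/p)$, and let $\vartheta\in(0,1)$. Draw
\[
n\ge C\,\frac{d+\log(1/\vartheta)}{p}\,\ell^9
\]
samples. With probability at least $1-\vartheta$, gradient descent on $\hat F$ with $\eta=1/2$, started from any $\bw_0$ as in Theorem~\ref{thm:main}, satisfies both conclusions of that theorem. Here $\mu=\Theta(p/\ell^2)$.
\end{theorem}

\begin{remark}[Optimality of the sample size]
If $n\le d/(2p)$, then by Markov's inequality, with probability at least $1/2$ at most $d$ labels are positive. Some $\bu\ne\zero$ is then orthogonal to all the corresponding inputs. Almost surely no input satisfies $\bv^\top\bx=0$, so $\bv+s\bu$ produces the same labels as $\bv$ for all small $s$. Hence the sample does not determine $\bv$.
\end{remark}

\section{Discussion}

A very negative bias does not prevent gradient descent from learning a single neuron. For symmetric log-concave inputs, its whole effect on the rate is captured by $F(\zero)/\norm{\bv}^2$. By Lemma~\ref{lem:lam} this is the smallest eigenvalue of the Hessian at $\bv$, up to constants, so non-convexity costs only a constant factor.

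We made no attempt to optimize the universal constants, and those in Theorem~\ref{thm:main} are very poor. We do not know whether that theorem extends to all log-concave distributions, where our bound on the delay exceeds the lower bound by a factor of order $1/p$. It would also be interesting to remove the logarithms from Theorem~\ref{thm:sample}, and to find the tight rate for initializations of constant scale.

\begin{thebibliography}{99}
\bibitem{ATV} P.~Awasthi, A.~Tang, and A.~Vijayaraghavan. Agnostic learning of general ReLU activation using gradient descent. In \emph{ICLR}, 2023. arXiv:2208.02711.
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{BBL} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.
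\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\reals^n$. \emph{Mathematical Research Letters}, 8:233--248, 2001.
\bibitem{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.
\bibitem{FCG} S.~Frei, Y.~Cao, and Q.~Gu. Agnostic learning of a single neuron with gradient descent. arXiv:2005.14426, 2020.
\bibitem{GV} A.~Guo and A.~Vijayaraghavan. Agnostic learning of arbitrary ReLU activation under Gaussian marginals. arXiv:2411.14349, 2024.
\bibitem{KKKS} S.~Kakade, A.~Kalai, V.~Kanade, and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In \emph{NeurIPS}, 2011.
\bibitem{KL} S.~Kim and K.~Lee. Max-affine regression via first-order methods. arXiv:2308.08070, 2023.
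\bibitem{Pre} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.
\bibitem{Sol} M.~Soltanolkotabi. Learning ReLUs via gradient descent. In \emph{NeurIPS}, 2017.
\bibitem{VYS} G.~Vardi, G.~Yehudai, and O.~Shamir. Learning a single neuron with bias using gradient descent. In \emph{NeurIPS}, 2021. arXiv:2106.01101.
\bibitem{WZDD} P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas. Robustly learning a single neuron via sharpness. In \emph{ICML}, 2023.
\bibitem{YS} G.~Yehudai and O.~Shamir. Learning a single neuron with gradient methods. arXiv:2001.05205, 2020.
\bibitem{You} R.~Young. When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027, 2026.
\bibitem{ZWDD} N.~Zarifis, P.~Wang, I.~Diakonikolas, and J.~Diakonikolas. Robustly learning monotone generalized linear models via data augmentation. In \emph{COLT}, 2025. arXiv:2502.08611.
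\end{thebibliography}

\appendix
\section*{Appendices}

\section{Auxiliary Results}

Throughout the appendices we write
\[
F_0=F(\zero),\quad m=\E[y],\quad G(\bw)=F_0-F(\bw),\quad D(\bw)=\inner{\nabla F(\bw),\bw-\bv},\quad q(\bw)=\Pr[A_\bw\mid A_\bv].
\]

\begin{lemma}\label{lem:basic}
For all $\bw,\bu\in\reals^{d+1}$:
\begin{enumerate}[label=(\alph*)]
\item $F(\bw+\bu)\le F(\bw)+\inner{\nabla F(\bw),\bu}+\frac L2\norm{\bu}^2$. In particular, $F(\bu)\le F_0+\frac L2\norm{\bu}^2$.
\item $|R_\bw|\le|(\bw-\bv)^\top\bx|$, and $D(\bw)\ge\E[R_\bw^2]\ge\norm{\nabla F(\bw)}^2/L$.
\item $\E[\one_{A_\bw}y^2]\ge2G(\bw)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $\frac12(\sigma(z)-y)^2=\frac12\sigma(z)^2-y\sigma(z)+\frac12y^2$. The first term has the $1$-Lipschitz derivative $\sigma(z)$. Since $y\ge0$, the second is concave, with supergradient $-y\one(z>0)$. So moving from $z$ to $z+s$ increases the sum by at most $\one(z>0)(z-y)s+s^2/2$. Put $z=\bw^\top\bx$ and $s=\bu^\top\bx$, and take expectations.

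(b) On $A_\bw\cap A_\bv$ we have $R_\bw=(\bw-\bv)^\top\bx$. On $A_\bw\setminus A_\bv$ we have $0<R_\bw=\bw^\top\bx\le(\bw-\bv)^\top\bx$. This gives the first two inequalities. For a unit vector $\bu$, Cauchy--Schwarz gives $\inner{\nabla F(\bw),\bu}^2\le L\,\E[R_\bw^2]$.

(c) We have $2F(\bw)\ge\E[(1-\one_{A_\bw})y^2]=2F_0-\E[\one_{A_\bw}y^2]$.
\end{proof}

By (a) and (b), gradient descent with $\eta\le1/L$ satisfies
\begin{equation}\label{eq:step}
F(\bw_{t+1})\le F(\bw_t)-\frac\eta2\norm{\nabla F(\bw_t)}^2,\qquad
\norm{\bw_{t+1}-\bv}^2\le\norm{\bw_t-\bv}^2-\eta D(\bw_t).
\end{equation}

We use the following known facts.
\begin{itemize}[leftmargin=*]
\item If $\theta$ is the angle between a fixed direction and a uniformly random direction in $\reals^d$, then $\Pr[\cos\theta\ge s]\le e^{-ds^2/2}$ for $s\ge0$ \cite{Ball}.
\item Marginals and convolutions of log-concave functions are log-concave. A distribution with a log-concave density satisfies $\Pr[(1-s)A+sA']\ge\Pr[A]^{1-s}\Pr[A']^s$ for convex sets $A,A'$ and $s\in(0,1)$ \cite{Pre}. Conditioning on a convex set clearly preserves log-concavity.
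\item Let $Z$ be a nonzero affine function of a random vector with a log-concave density. By the degree-one case of \cite{CW}, for all $s>0$,
\begin{equation}\label{eq:cw}
\E[Z^4]^{1/4}\le C\,\E|Z|,\qquad \Pr\left[|Z|\le s\,\E[Z^2]^{1/2}\right]\le Cs .
\end{equation}
\end{itemize}
Taking $s=\Pr[A]/(2C)$ in (\ref{eq:cw}) shows that for every event $A$,
\begin{equation}\label{eq:cube}
\E[\one_AZ^2]\ge c\Pr[A]^3\,\E[Z^2].
\end{equation}
If $\tD$ is log-concave, then Cauchy--Schwarz and (\ref{eq:cw}), applied conditionally on $A_\bv$, also give
\begin{equation}\label{eq:cs}
\E[\one_Ay^j]\le C\sqrt{\Pr[A\mid A_\bv]}\;\E[y^j]\qquad(j=1,2).
\end{equation}

\begin{lemma}\label{lem:lc}
If $\tD$ has a log-concave density, then for every $\bw$:
\begin{enumerate}[label=(\alph*)]
\item $D(\bw)\ge c\,q(\bw)^3\max\{F(\bw),\lambda\norm{\bw-\bv}^2\}$.
\item $\sqrt{q(\bw)}\ge c\max\{G(\bw)/F_0,\;N(\bw)/m\}$.
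\item Either $q(\bw)\ge c$ or $D(\bw)\ge c\,G(\bw)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J=A_\bw\cap A_\bv$, which is convex.

(a) Let $Q=(\bw-\bv)^\top H(\bw-\bv)$ and $Q'=\E[(1-\one_{A_\bv})\sigma(\bw^\top\bx)^2]$. By Lemma~\ref{lem:basic}(b), and by (\ref{eq:cube}) conditioned on $A_\bv$,
\[
D(\bw)\ge\E\left[\one_J((\bw-\bv)^\top\bx)^2\right]+Q'\ge c\,q(\bw)^3Q+Q'.
\]
It remains to note that $Q\ge\lambda\norm{\bw-\bv}^2$, and that $2F(\bw)\le Q+Q'$ because $\sigma$ is $1$-Lipschitz.

(b) Combine (\ref{eq:cs}) with Lemma~\ref{lem:basic}(c).

(c) Since $D\ge0$, we may assume that $G(\bw)>0$, and then $\Pr[J]>0$. Define
\[
X=\frac{\bv^\top\bx}{\E[y^2\mid J]^{1/2}},\qquad W=\frac{(\bv-\bw)^\top\bx}{\E[y^2\mid J]^{1/2}},
\]
so that $J=\{X>0,\,X>W\}$ and $\E[X^2\mid J]=1$. By (\ref{eq:cw}) and the Paley--Zygmund inequality, $\Pr[X>\frac12\mid J]\ge c'$ for a universal $c'>0$. Let $\varepsilon=c'/576$. If $\E[W^2\mid J]\ge\varepsilon$, then Lemma~\ref{lem:basic} gives $D(\bw)\ge\varepsilon\,\E[\one_Jy^2]\ge2\varepsilon G(\bw)$.

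Otherwise, Markov's inequality gives $\Pr[|W|\ge\frac1{12}\mid J]\le c'/4$. For integers $j$ let
\[
r_j=\Pr\left[X>\tfrac14,\ \tfrac{2j-1}{12}\le W<\tfrac{2j+1}{12}\right].
\]
The events with $j\le1$ are disjoint subsets of $J$. We have $r_0\ge\frac34c'\Pr[J]$ and $r_1\le\frac14c'\Pr[J]\le r_0/3$. For $j\ge2$, log-concavity gives $r_1\ge r_0^{1-1/j}r_j^{1/j}$, so $r_j\le3^{-j}r_0\le3^{-j}\Pr[J]$. Summing over all $j$ yields $\Pr[X>\frac14]\le2\Pr[J]$. By log-concavity once more,
\[
p\cdot c'\Pr[J]\le\Pr[X>0]\Pr[X>\tfrac12]\le\Pr[X>\tfrac14]^2\le4\Pr[J]^2 .
\]
Hence $q(\bw)=\Pr[J]/p\ge c'/4$.
\end{proof}

\section{Proofs from Section~\ref{sec:neg}}\label{app:neg}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By Cauchy--Schwarz and (\ref{eq:step}),
\[
\tfrac14\norm{\bw_0-\bv}^2\le\norm{\bw_t-\bw_0}^2\le t\eta^2\sum_{j<t}\norm{\nabla F(\bw_j)}^2\le2\eta tF(\bw_0).
\]
If $\norm{\bw_0}^2\le F_0/(2L)$, then $\norm{\bw_0}\le\norm{\bv}/2$ because $\mu\le L/2$, and $F(\bw_0)\le\frac54F_0$ by Lemma~\ref{lem:basic}(a). So $10\eta tF_0\ge\norm{\bv}^2/4$.
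\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Let $a=B/2\ge1$, $p=4\delta/a^2\le1$ and $r=p/(2M)\le\frac12$. With probability $p$ draw $\tilde x$ uniformly from $[a-r,a+r]$, and otherwise uniformly from $[-a-\frac12,-a+\frac12]$. This distribution is $(B,M)$-bounded, and $L\ge\E[\tilde x^2]\ge a^2$.

Take $\bv=(1,0)$ and $\bw_0=(\frac34,\frac a4)$. Both neurons vanish on the second interval. On the first, both are active and they differ by $(a-\tilde x)/4$. Thus $F(\bw_0)=pr^2/96\le\delta$, while $F_0\ge pa^2/2=2\delta$. Since $\norm{\bw_0-\bv}^2\ge a^2/16$ and $\eta\le1/a^2$, Theorem~\ref{thm:lb} gives
\[
t\ge\frac{3a^4}{4pr^2}=\frac{3a^4M^2}{p^3}=\frac{3B^{10}M^2}{2^{16}\delta^3}.\qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:gen}}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Since $y^2$ is integrable, there is $r>0$ such that every event $A$ with $\E[\one_Ay^2]\ge2\delta$ has $\Pr[A]\ge r$. There is also $s>0$ such that $\Pr[|\bu^\top\bx|\le s]\le r/2$ for all unit vectors $\bu$. Otherwise we could find unit vectors $\bu_j\to\bu$ with $\Pr[|\bu_j^\top\bx|\le1/j]>r/2$. The reverse Fatou lemma would then give $\Pr[\bu^\top\bx=0]\ge r/2$, contrary to Assumption~\ref{ass:gen}.

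By (\ref{eq:step}), $G(\bw_t)\ge\delta$ for all $t$. By Lemma~\ref{lem:basic}(c), $\Pr[A_{\bw_t}\cap A_\bv]\ge r$. By Lemma~\ref{lem:basic}(b),
\[
D(\bw_t)\ge\E\left[\one_{A_{\bw_t}\cap A_\bv}((\bw_t-\bv)^\top\bx)^2\right]\ge\tfrac12s^2r\norm{\bw_t-\bv}^2 .
\]
The claim follows from (\ref{eq:step}) with $\gamma=s^2r/2$.

In the $(B,M)$-bounded case, $L\le B^2$ and $y\le B$, so we may take $r=2\delta/B^2\le1$. As in \cite{VYS}, $\Pr[|\bu^\top\bx|\le s]\le8BMs$ for $s\le\frac12$. Indeed, if $\norm{\tilde\bu}\le1/(4B)$ then $|\bu^\top\bx|\ge(\sqrt{15}-1)/4>\frac12$, and otherwise $\bu^\top\bx$ has density at most $4BM$. So we may take $s=r/(16BM)$, which gives the stated $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
Let $G_t=G(\bw_t)$ and $r=\norm{\bw_0-\bv}$, and assume $r>0$. By (\ref{eq:step}), $G_t$ is nondecreasing and $\norm{\bw_t-\bv}\le r$. Suppose that $G_t\le F_0/2$. Then $F(\bw_t)\ge G_t$, so parts (a) and (c) of Lemma~\ref{lem:lc} give $D(\bw_t)\ge c'G_t$ for a universal $c'\le1$. Hence $\norm{\nabla F(\bw_t)}\ge c'G_t/r$, and
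\[
G_{t+1}\ge G_t+\kappa G_t^2,\qquad\text{where }\kappa=c'^2\eta/(2r^2).
\]
Since $G_t\le F(\bw_t)\le Lr^2/2$, we have $\kappa G_t\le1$, and therefore $1/G_{t+1}\le1/G_t-\kappa/2$. This can happen fewer than $2/(\kappa\delta)$ times. Afterwards $G_t>F_0/2$, so parts (a) and (b) of Lemma~\ref{lem:lc} give $D(\bw_t)\ge c\lambda\norm{\bw_t-\bv}^2$. Now apply (\ref{eq:step}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
The last coordinate of $-\nabla F(\bw_0)$ is $N(\bw_0)-\E[\sigma(\bw_0^\top\bx)]\ge N_0-\sqrt L\norm{\bw_0}\ge\frac34N_0$. By Lemma~\ref{lem:basic}(a), $F(\bw_0)\le F_0+\eta N_0^2/32$. By (\ref{eq:step}), the first step lowers the loss by at least $9\eta N_0^2/32$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:init}]
It suffices to show that $N(\bw_0)\ge N_0$, which is clear in the first case. In the second, let $\theta$ be the angle between $\tilde\bw_0$ and $\tilde\bv$. With probability at least $1-e^{-dh/32}$ we have $\cos\theta\ge-\sqrt h/4$. Choose coordinates in which $\tilde\bv=\norm{\tilde\bv}\be_1$ and $\tilde\bw_0=\rho(\cos\theta\,\be_1+\sin\theta\,\be_2)$. Consider the rectangle
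\[
1-\tfrac34h\le x_1/\alpha\le1-\tfrac12h,\qquad \tfrac12\sqrt h\le x_2/\alpha\le\tfrac34\sqrt h .
\]
Its area is $\alpha^2h^{3/2}/16$. It lies in the disc of radius $\alpha$, because $(1-h/2)^2+9h/16\le1$. On it $y\ge\alpha h\norm{\tilde\bv}/4+\sigma(b_\bv)$. Finally, it lies in $A_{\bw_0}$. This is clear if $\cos\theta\ge0$, and otherwise $x_1\cos\theta+x_2\sin\theta\ge\alpha\sqrt h\,(-\frac14+\frac{\sqrt{15}}8)>0$.
\end{proof}

\section{Proofs from Section~\ref{sec:sym}}\label{app:sym}

Assumption~\ref{ass:sym} holds throughout this appendix. All statements are invariant under rotations of $\reals^d$, and under scaling $\bv$, $\bw_t$ and $\bz_t$ by a common positive factor. So whenever $\tilde\bv\ne\zero$ we take $\bv=(\be_1,-T)$. In particular we do so when $p<1/2$, and then $T>0$. Define
\[
s=\E[y\mid A_\bv]=m/p,\qquad\psi(z)=\E[\sigma(x_1-z)],\qquad k(z)=\E[x_1\sigma(x_1-z)].
\]
Since $k'(z)=-\E[x_1\one(x_1>z)]\le0$, the function $k$ decreases from $1$ to $0$, and $k(0)=\frac12$.

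\subsection{The active region of the target}

\begin{lemma}\label{lem:cap}
If $p<1/2$, then:
\begin{enumerate}[label=(\alph*)]
\item $s\le T/\log\frac1{2p}$.
\item For all $z\in\reals$, $\psi(z)\le me^{(T-z)/s}$ and $\E[\sigma(x_1-z)^2]\le2sm\,e^{(T-z)/s}$. In particular, $F_0\le sm=ps^2$.
\item $\E[\one_{A_\bv}x_2^2]=Tm+2F_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $z\mapsto\Pr[x_1>z]$ is log-concave. It equals $\frac12$ at $0$ and $p$ at $T$. So $\Pr[x_1>T+z]\le p\,(2p)^{z/T}$ for $z\ge0$. Integrate over $z$.

(b) The function $\psi$ is a convolution of log-concave functions, and $(\log\psi)'(T)=-1/s$. The first bound says that $\log\psi$ lies below its tangent at $T$. The second follows from $\E[\sigma(x_1-z)^2]=2\int_z^\infty\psi$.

(c) The expectation of $x_2\sigma(x_1-T)$ does not change when $(x_1,x_2)$ is rotated. Differentiating in the angle at zero gives $\E[\one_{A_\bv}x_2^2]=\E[x_1y]=\E[(T+y)y]$.
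\end{proof}

\begin{lemma}\label{lem:lam}
For every target, $\lambda\ge cp^3$ and $c\mu\le\lambda\le2\mu$.
\end{lemma}
\begin{proof}
The first bound is (\ref{eq:cube}), and the last follows from $\bv^\top H\bv=2F_0$. Since $\mu\le\frac12$, it remains to prove $\lambda\ge c\mu$ when $p\le1/10$.

Let $\bu=(a,\bu_\perp,b)\in\reals\times\reals^{d-1}\times\reals$ and $g=b+Ta$. By symmetry,
\[
\bu^\top H\bu=\E[\one_{A_\bv}(ay+g)^2]+\norm{\bu_\perp}^2\,\E[\one_{A_\bv}x_2^2].
\]
Given $A_\bv$, the label has a nonincreasing density on $[0,\infty)$. Its law is thus a mixture of uniform laws on intervals $[0,z]$, which gives $s^2\le\frac34\E[y^2\mid A_\bv]$. Hence the first term is at least $(1-\frac{\sqrt3}2)(2F_0a^2+pg^2)$. The second is at least $2F_0\norm{\bu_\perp}^2$ by Lemma~\ref{lem:cap}(c). On the other hand, $\norm{\bu}^2\le2\norm{\bv}^2a^2+2g^2+\norm{\bu_\perp}^2$, and $\mu\le ps^2/T^2\le p$ by Lemma~\ref{lem:cap}. Therefore
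\[
\mu\norm{\bu}^2\le2F_0a^2+2pg^2+F_0\norm{\bu_\perp}^2\le C\,\bu^\top H\bu.\qedhere
\]
\end{proof}

\subsection{An invariant cone}\label{app:cone}

Let $\omega=\sqrt{s/T}$. By Lemma~\ref{lem:cap}(a), $\omega$ tends to zero with $p$, uniformly in $\tD$. In this subsection we assume that $p<1/2$ and $\omega\le1/30$.

Taking $L^2$ norms in $|x_1|\le T+\sigma(|x_1|-T)$ gives $1\le T+2\sqrt{F_0}\le T+2s$. Also, by Lemma~\ref{lem:cap} and Cauchy--Schwarz, $\E[y|x_2|]^2\le2F_0(Tm+2F_0)\le4sTm^2$. Hence
\begin{equation}\label{eq:scales}
T\ge0.99,\qquad\norm{\bv}\le1.5\,T,\qquad\E[y\,\sigma(x_2)]\le\omega mT,\qquad F_0/\norm{\bv}\le\omega^2m .
\end{equation}

Write $\bw=(a_\bw,\bw_\perp,b_\bw)\in\reals\times\reals^{d-1}\times\reals$, let $\Lambda(\bw)=b_\bw+Ta_\bw$, and define
\[
\Ccal=\left\{\bw:\ a_\bw>0,\ \ \norm{\bw_\perp}\le4\omega a_\bw,\ \ \Lambda(\bw)\ge0\right\}.
\]
We have $\bw^\top\bx=a_\bw(x_1-T)+\Lambda(\bw)+\bw_\perp^\top\bx_\perp$. So every $\bw\in\Ccal$ is active on $A_\bv\cap\{\bw_\perp^\top\bx_\perp\ge0\}$, and by symmetry
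\begin{equation}\label{eq:half}
N(\bw)\ge m/2\qquad\text{for all }\bw\in\Ccal.
\end{equation}
We decompose a gradient step as $\bw-\frac12\nabla F(\bw)=S(\bw)+\frac12U(\bw)$, where
\[
S(\bw)=\bw-\tfrac12\E[\sigma(\bw^\top\bx)\bx],\qquad U(\bw)=\E[\one_{A_\bw}y\bx].
\]
The first lemma shows that $U$ points into the cone, even after a perturbation. The second bounds how far $S$ can move a point out of the cone.

\begin{lemma}\label{lem:pull}
If $N(\bw)\ge m/3$ and $\norm{\bz}\le5F_0/\norm{\bv}$, then $\bu=U(\bw)+\bz$ lies in $\Ccal$, and $\Lambda(\bu)\ge mT^2/4$.
\end{lemma}
\begin{proof}
By (\ref{eq:scales}), $\norm{\bz}\le5\omega^2m\le\omega mT/5\le mT/150$. The first coordinate of $U(\bw)$ is at least $TN(\bw)\ge mT/3$, and its last coordinate is nonnegative. Its component along any unit vector of $\reals^d$ orthogonal to $\be_1$ is at most $\E[y\sigma(x_2)]\le\omega mT$. Thus $a_\bu\ge0.3\,mT$ and $\norm{\bu_\perp}\le1.2\,\omega mT\le4\omega a_\bu$. Finally, $\Lambda(\bu)\ge0.3\,mT^2-mT/150\ge mT^2/4$.
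\end{proof}

\begin{lemma}\label{lem:shrink}
There is a universal constant $C_1$ such that for every $\bw\in\Ccal$, the first $d$ coordinates of $S(\bw)$ form a positive multiple of $\tilde\bw$, and $\Lambda(S(\bw))\ge-C_1a_\bw mT^2$.
\end{lemma}
\begin{proof}
Let $\chi=a_\bw/\norm{\tilde\bw}$, so that $1\ge\chi\ge1-8\omega^2\ge0.99$. Let $\nu=-b_\bw/a_\bw\le T$, so that $-b_\bw/\norm{\tilde\bw}=\chi\nu$. By spherical symmetry,
\[
\E[\sigma(\bw^\top\bx)\bx]=\big(k(\chi\nu)\,\tilde\bw,\ \norm{\tilde\bw}\,\psi(\chi\nu)\big).
\]
Since $k\le1$, the first claim follows. Moreover $\Lambda(S(\bw))=a_\bw\phi(\nu)$, where
\[
\phi(\nu)=T-\nu-\tfrac12\left[\psi(\chi\nu)/\chi+Tk(\chi\nu)\right].
\]
We fix $\chi$ and bound $\phi$ on three ranges, using $\psi(z)\le\frac12+\sigma(-z)$ and $1/(2\chi)\le0.6\,T$.

\textbf{Case I: $\nu\le0$.} The bracket is at most $|\nu|+1.6\,T$, so $\phi(\nu)\ge0$.

\textbf{Case II: $0\le\nu\le0.4\,T$.} Here $k(\chi\nu)\le\frac12$, so the bracket is at most $1.1\,T$. Again $\phi(\nu)\ge0$.

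\textbf{Case III: $0.4\,T\le\nu\le T$.} For $z>0$ we have $\E[x_1\one(x_1>z)]\le1/(2z)$. Therefore
\[
\phi'(\nu)=-1+\tfrac12\Big(\Pr[x_1>\chi\nu]+\chi T\,\E[x_1\one(x_1>\chi\nu)]\Big)\le-1+\tfrac12\Big(\tfrac12+\tfrac{T}{2\nu}\Big)<0,
\]
and so $\phi(\nu)\ge\phi(T)$. The aperture of the cone was chosen so that $T-\chi T\le8\omega^2T=8s$. Lemma~\ref{lem:cap}(b) now gives $\psi(\chi T)\le e^8m$ and
\[
k(\chi T)=\chi T\,\psi(\chi T)+\E[\sigma(x_1-\chi T)^2]\le e^8m(T+2s).
\]
Since $s\le T$ and $T\ge0.99$, we obtain $\phi(T)\ge-C_1mT^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We treat the inexact iteration. We will choose three small universal constants in the following order: $p_0$, then $\kappa\le\frac13$, then $c_0\le\kappa$. Let $\Delta_t=\norm{\bw_{t+1}-\bw_t}$. Since $\norm{\bw_0}\le c_0\norm{\bv}$ and $\norm{\bw_0}^2\le c_0^2\mu F_0$, we have
\begin{equation}\label{eq:start}
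\norm{\bw_0-\bv}\le2\norm{\bv},\qquad F(\bw_0)\le(1+\kappa)F_0 .
\end{equation}

\paragraph{Step 1: good iterates make progress.}
Call $t$ \emph{good} if $F(\bw_t)\le2F_0$ and at least one of the inequalities $N(\bw_t)\ge m/3$ and $G(\bw_t)\ge\kappa F_0$ holds. By Lemmas~\ref{lem:lc} and~\ref{lem:lam}, there is $c_*>0$, depending only on $\kappa$, such that for good $t$,
\begin{equation}\label{eq:good}
D(\bw_t)\ge c_*\max\{F(\bw_t),\ \mu\norm{\bw_t-\bv}^2\}.
\end{equation}
If $\bw_t=\bv$, the iteration stays there, so assume otherwise. Take $c_0\le c_*/10$. Then
\[
\norm{\bz_t}\le\frac{D(\bw_t)}{10\norm{\bw_t-\bv}}\le\frac{\norm{\nabla F(\bw_t)}}{10}.
\]
Hence $\bg=\nabla F(\bw_t)+\bz_t$ satisfies $\inner{\bg,\bw_t-\bv}\ge0.9\,D(\bw_t)$ and $\inner{\nabla F(\bw_t),\bg}\ge\frac89\norm{\bg}^2$. By Lemma~\ref{lem:basic}(b), also $\norm{\bg}^2\le1.21\,D(\bw_t)$. Using Lemma~\ref{lem:basic}(a) and $\Delta_t=\norm{\bg}/2$, we get
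\begin{equation}\label{eq:prog}
\norm{\bw_{t+1}-\bv}^2\le\norm{\bw_t-\bv}^2-\frac{D(\bw_t)}2,\qquad F(\bw_{t+1})\le F(\bw_t)-\Delta_t^2,\qquad\Delta_t\ge\frac{D(\bw_t)}{3\norm{\bw_t-\bv}}.
\end{equation}

Suppose that every $t$ is good. Then (\ref{eq:good}) and (\ref{eq:prog}) give the linear rate. They also give $c_*tF(\bw_t)\le\sum_{j<t}D(\bw_j)\le8\norm{\bv}^2$, which completes the theorem.

Let $t_1\le\infty$ be the first time at which $G(\bw_t)\ge\kappa F_0$. Good steps do not increase the loss. So, to show that every $t$ is good, it suffices to prove
\begin{equation}\label{eq:goal}
N(\bw_t)\ge m/3\qquad\text{for all }t<t_1 .
\end{equation}
This holds at $t=0$ by assumption. Suppose that it holds up to some time $t<t_1$. Then (\ref{eq:prog}) applies to all $j\le t$, so $\norm{\bw_j-\bv}\le2\norm{\bv}$ and $\frac23F_0\le F(\bw_j)\le2F_0$. Since $N(\bw_j)\ge m/3$, Lemma~\ref{lem:lc} gives $D(\bw_j)\ge cF_0$. Thus
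\begin{equation}\label{eq:speed}
\Delta_j\ge c_1F_0/\norm{\bv}\qquad\text{and}\qquad\norm{\bz_j}\le2F_0/\norm{\bv}\qquad\text{for all }j\le t,
\end{equation}
where $c_1$ is universal and does not depend on $p_0$, $\kappa$ or $c_0$.

\paragraph{Step 2: the case $p\ge p_0$.}
By Lemma~\ref{lem:lam}, $\mu\ge cp_0^3$, so we can choose $\kappa$ small enough that $2\kappa\le c_1^2\mu$ for all such targets. If $t_1>0$, then (\ref{eq:start}), (\ref{eq:prog}) and (\ref{eq:speed}) give $G(\bw_1)\ge(c_1^2\mu-\kappa)F_0\ge\kappa F_0$. Hence $t_1\le1$, and (\ref{eq:goal}) holds.

\paragraph{Step 3: the case $p<p_0$.}
Let $a_*=1/(8C_1)$. By Lemma~\ref{lem:cap}(a), we can choose $p_0<1/2$ so that $p<p_0$ implies $\omega\le1/30$ and $8\omega^2\le a_*$. We show by induction that $\bw_t\in\Ccal$ for $1\le t<t_1$. By (\ref{eq:half}), this proves (\ref{eq:goal}).

For the base case, write $2\bw_1=U(\bw_0)+(2S(\bw_0)-\bz_0)$. We have $\norm{S(\bw_0)}\le\frac32\norm{\bw_0}\le\frac32F_0/\norm{\bv}$, so the term in parentheses has norm at most $5F_0/\norm{\bv}$. Lemma~\ref{lem:pull} gives $\bw_1\in\Ccal$.

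Now let $1\le t<t_1$ with $\bw_1,\dots,\bw_t\in\Ccal$. We claim that $a_{\bw_t}\le a_*$. By (\ref{eq:start}), (\ref{eq:prog}) and (\ref{eq:speed}),
\[
\frac{c_1F_0}{\norm{\bv}}\sum_{j<t}\Delta_j\le\sum_{j<t}\Delta_j^2\le F(\bw_0)-F(\bw_t)\le2\kappa F_0 .
\]
So $|b_{\bw_t}|\le\norm{\bw_t}\le(1+2/c_1)\kappa\norm{\bv}$, which by (\ref{eq:scales}) is at most $a_*T/2$ once $\kappa$ is small enough. Suppose that $a_{\bw_t}>a_*$. Then $-b_{\bw_t}/\norm{\tilde\bw_t}\le T/2$. Hence $\bw_t^\top\bx\ge a_{\bw_t}T/2$ on the event $\{\tilde\bw_t^\top\tilde\bx>T\norm{\tilde\bw_t}\}$, which has probability $p$. By the triangle inequality in $L^2$,
\[
\tfrac12a_{\bw_t}T\sqrt p\le\E[\sigma(\bw_t^\top\bx)^2]^{1/2}\le\sqrt{2F_0}+\sqrt{2F(\bw_t)}\le4\sqrt{F_0}\le4s\sqrt p .
\]
This gives $a_{\bw_t}\le8\omega^2\le a_*$, a contradiction. The claim follows.

Finally, $\bw_{t+1}=S(\bw_t)+\frac12(U(\bw_t)-\bz_t)$. By Lemmas~\ref{lem:pull} and~\ref{lem:shrink}, both summands satisfy the first two conditions defining $\Ccal$, and so does their sum. Moreover,
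\[
\Lambda(\bw_{t+1})\ge-C_1a_*mT^2+mT^2/8=0 .
\]
Thus $\bw_{t+1}\in\Ccal$, which completes the induction and the proof. \qed

\subsection{Proof of Proposition~\ref{prop:rand}}

We use the standard Gaussian estimate, obtained by integrating the tail,
\begin{equation}\label{eq:gauss}
\E[\one_A(\bu^\top\bx)^2]\le Cr\log(e/r)\qquad\text{if }\tD=\mathcal N(\zero,I),\ \norm{\bu}=1\text{ and }\Pr[A]\le r\le1 .
\end{equation}
The bound $\xi\ge cp^3$ follows from (\ref{eq:cube}). The Gaussian bound on $\xi$ follows from (\ref{eq:gauss}), since $x_2$ is then independent of $A_\bv$.

Rotate about $\be_1$ so that $\tilde\bw_0$ points in the direction $\cos\theta\,\be_1+\sin\theta\,\be_2$, with $\theta\in[0,\pi]$. Let $\varepsilon\in(0,1)$ be a small universal constant. With probability at least $1-2e^{-\varepsilon^6\xi d/8}$ we have $|\cos\theta|\le\varepsilon^3\sqrt\xi/2$, and hence $|\cot\theta|\le\varepsilon^3\sqrt\xi$. In that case $A_{\bw_0}$ contains $\{x_2>0\}\setminus A$, where $A=\{|x_2|\le\varepsilon^3\sqrt\xi\,|x_1|\}$.

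On $A$, either $x_1^2>\varepsilon^{-2}\E[x_1^2\mid A_\bv]$ or $x_2^2\le\varepsilon^4\E[x_2^2\mid A_\bv]$. By Markov's inequality and (\ref{eq:cw}), $\Pr[A\mid A_\bv]\le C\varepsilon^2$. By (\ref{eq:cs}), $N(\bw_0)\ge m/2-C\varepsilon m$, which is at least $m/3$ for small $\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}

Call the target \emph{rare} if $\bv=(\be_1,-T)$ with $T\ge2$. For a rare target, the Mills ratio estimates give $T^2=\Theta(\ell)$, $F_0=\Theta(p/T^2)$ and $\Pr[x_1>T-1/T]\le Cp$. For any other target, $p$ and $\mu$ are of constant order, by Lemma~\ref{lem:lam}. In both cases $\mu=\Theta(p/\ell^2)$.

By Theorem~\ref{thm:main}, it suffices to show that with probability at least $1-\vartheta$,
\begin{equation}\label{eq:unif}
\norm{\nabla\hat F(\bw)-\nabla F(\bw)}\le c_0\mu\norm{\bw-\bv}\qquad\text{for all $\bw$ with }F(\bw)\le2F_0 .
\end{equation}
This is trivial for $\bw=\bv$. For any other such $\bw$ and a unit vector $\bu$, let
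\[
R=\frac{R_\bw}{\norm{\bw-\bv}},\qquad Z=\bu^\top\bx,\qquad Z'=\frac{(\bw-\bv)^\top\bx}{\norm{\bw-\bv}} .
\]
We must bound $|(\hat\E-\E)[RZ]|$. Recall from Lemma~\ref{lem:basic}(b) that $|R|\le|Z'|$.

\paragraph{Step 1: $\E[R^2]\le Cp\ell$.}
Since $\E[R^2]\le1$, only rare targets need an argument. If $\norm{\bw-\bv}\ge1/(2T^2)$, then $\E[R_\bw^2]\le2F(\bw)\le4F_0$ gives $\E[R^2]\le16T^4F_0\le Cp\ell$. Otherwise $-b_\bw/\norm{\tilde\bw}\ge T-1/T$, so $\Pr[A_\bw]\le Cp$, and (\ref{eq:gauss}) gives $\E[R^2]\le\E[\one_{A_\bw}Z'^2]\le Cp\ell$.

\paragraph{Step 2: two properties of the sample.}
Let $\varepsilon=\varepsilon_0p/\ell^8$, where $\varepsilon_0$ is a small universal constant. If the constant in the theorem is large enough, then $n\ge C(d+\log(1/\vartheta))\log(1/\varepsilon)/\varepsilon$.

The relative Vapnik--Chervonenkis inequalities \cite[Theorem~5.1]{BBL} imply the following for a class of events of VC dimension $V\ge1$. If $n\ge C(V\log(1/\varepsilon)+\log(1/\vartheta))/\varepsilon$, then with probability at least $1-\vartheta/2$, every event $A$ in the class satisfies
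\begin{equation}\label{eq:vc}
|(\hat\E-\E)[\one_A]|\le\sqrt{\varepsilon\Pr[A]}+\varepsilon .
\end{equation}
We apply this to intersections of at most three halfspaces, for which $V=O(d)$.

Let $j=\lceil6\varepsilon n\rceil$, so that $j\ge d+\log(2/\vartheta)$. A standard Gaussian $j\times d$ matrix has operator norm at most $\sqrt j+\sqrt d+z$ with probability at least $1-e^{-z^2/2}$ \cite{DS}. Appending a column of ones adds at most $\sqrt j$. We take a union bound over the at most $(en/j)^j$ sets $I$ of $j$ samples. With probability at least $1-\vartheta/2$, for all such $I$ and all unit vectors $\bu$,
\begin{equation}\label{eq:top}
\frac1n\sum_{i\in I}(\bu^\top\bx_i)^2\le C\varepsilon\log(1/\varepsilon).
\end{equation}
From now on we assume (\ref{eq:vc}) and (\ref{eq:top}).

\paragraph{Step 3: truncation.}
Choose $K=C\sqrt{\log(1/\varepsilon)}\ge1$ so that $\E[Z^2\one(|Z|>K)]\le\varepsilon$ for all unit vectors $\bu$. Let $[\cdot]_K$ denote clipping to $[-K,K]$. Since $|R|\le|Z'|$,
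\[
|RZ-[R]_K[Z]_K|\le Z^2\one(|Z|>K)+Z'^2\one(|Z'|>K).
\]
By (\ref{eq:vc}) applied to two halfspaces, at most $6\varepsilon n$ samples have $|Z|>K$, and likewise for $Z'$. By (\ref{eq:top}) and the choice of $K$, both the empirical mean and the expectation of the right-hand side are at most $C\varepsilon K^2$.

For the clipped product we use the identity
\[
[R]_K[Z]_K=\sum_{i,i'\in\{-1,1\}}ii'\int_0^K\!\!\int_0^K\one(iR>z,\ i'Z>z')\,dz\,dz' .
\]
For $z>0$ we have
\[
\{R_\bw>z\}=\{\bw^\top\bx>z,\ (\bw-\bv)^\top\bx>z\},\qquad\{R_\bw<-z\}=\{\bw^\top\bx>0,\ (\bw-\bv)^\top\bx<-z\}.
\]
So (\ref{eq:vc}) applies to every event in the identity. By Step~1, $\Pr[|R|>z]\le\min\{1,Cp\ell/z^2\}$. Altogether,
\begin{align*}
|(\hat\E-\E)[RZ]|&\le4K\int_0^K\sqrt{\varepsilon\Pr[|R|>z]}\,dz+C\varepsilon K^2\\
&\le CK\sqrt{\varepsilon p\ell}\,\log(eK/p)+C\varepsilon K^2\\
&\le C\sqrt{\varepsilon_0}\,\log^{3/2}(e/\varepsilon_0)\cdot p/\ell^2 .
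\end{align*}
The last line uses that $K^2$ and $\log(eK/p)$ are both at most $C\ell\log(e/\varepsilon_0)$. For small enough $\varepsilon_0$ the bound is at most $c_0\mu$, which proves (\ref{eq:unif}). \qed

\end{document}
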